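\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Difficult Examples in Contrastive Learning:\\ A Two-by-Two Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Cui, Li and Wang bound the linear probing error of spectral contrastive
learning on a similarity graph with difficult examples. Their argument combines a
Kronecker expansion, an eigenvalue inequality for sums of matrices, and a general
error bound of HaoChen et al. We give a short proof that uses none of these. The
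positive eigenvector of one $2\times2$ matrix yields a linear probe that returns the
class of every augmented sample. Only at the smallest feature dimension can the probe
lose a class, and the claimed bound then covers the mass of that class. The proof
applies to all admissible parameters and improves the additive term from $8\delta$
to $\delta$, where $\delta$ is the labeling error. We also treat, separately,
downstream labels that are unrelated to the classes of the graph.
\end{abstract}

\section{Introduction}

Difficult examples are samples that resemble samples of other classes. To study their
effect on contrastive learning, \citet{zhang} consider a graph with $r+1$ classes of
$n$ samples, of which $n_d$ per class are difficult. The similarity is $\alpha$
within a class, $\gamma$ between difficult samples of different classes, and $\beta$
otherwise. Their main result (Theorem 3.4) states that for labeling error $\delta$
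and feature dimension $r+1\le k<n_d+r+1$, the linear probing error satisfies
\begin{equation}\label{eq:target}
\Err\le\frac{4\delta}{1-\Lambda}+8\delta,
\qquad
\Lambda:=\frac{(1-\alpha)+r(\gamma-\beta)}
{(1-\alpha)+n\alpha+nr\beta+n_dr(\gamma-\beta)}.
\end{equation}
Without difficult examples (their Theorem 3.3), $\Lambda$ is replaced by
$\Lambda_0:=(1-\alpha)/(1-\alpha+n\alpha+nr\beta)$.

Their proof, the only one we know of, expands the normalized adjacency matrix into
five Kronecker products and groups them into two matrices. It computes both spectra
and combines them by Weyl's inequality to estimate the eigenvalue $\lambda_{k+1}$.
The passage from this eigenvalue to a classifier is left to Theorem B.3 of
\citet{haochen}, which is designed for arbitrary graphs. The graph at hand has only
two types of sample, which suggests a question:
\begin{quote}
\emph{Can the linear probe be written down directly?}
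\end{quote}

It can. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:target}, with a better constant and for all $k\ge r+1$, by
exhibiting the probe (Theorem~\ref{thm:main}). The whole proof is
Appendix~\ref{app:main}. Its only outside inputs are the Eckart--Young theorem, on
which the earlier proof also rests, and Perron's theorem for a $2\times 2$ matrix.
\item We avoid the estimate $\lambda_{k+1}\le\Lambda$. This also closes a gap, since
that estimate can fail for the graph as defined.
\item We examine the reading in which the downstream labels need not be related to
the classes of the graph (Section~\ref{sec:free}). Then \eqref{eq:target} still holds
when $\Lambda\ge\Lambda_0$, an inequality that \citet{zhang} take for granted, and it
can be false otherwise.
\end{itemize}

\section{Theoretical Characterization of the Linear Probe}

Section~\ref{sec:prelim} recalls what the spectral contrastive loss learns,
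Section~\ref{sec:model} specifies the graph, and Section~\ref{sec:bounds} states the
error bounds.

\subsection{Preliminaries}\label{sec:prelim}

\textbf{Notations.}
A random natural datum $\bar x$ has a label $y(\bar x)\in\{0,\dots,r\}$, where
$r\ge1$. Given $\bar x$, let $x$ and $x^+$ be independent augmentations of it, with
values in a finite set $\mathcal X$. Let $A$ be a matrix proportional to the law of
$(x,x^+)$, and let $D$ be the diagonal matrix of its row sums $D_x>0$. For functions
on $\mathcal X$ put $\langle u,v\rangle=\E[u(x)v(x)]$. The transition matrix
$P=D^{-1}A$ is self-adjoint and positive semidefinite, because
\begin{equation}\label{eq:psd}
\langle u,Pv\rangle=\E[u(x)v(x^+)]
=\E\big[\,\E[u(x)\mid\bar x]\;\E[v(x)\mid\bar x]\,\big].
\end{equation}

\noindent\textbf{Contrastive loss.}
With $x'$ an independent copy of $x$, the spectral contrastive loss of
$f:\mathcal X\to\mathbb R^k$ is
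\[
\mathcal L(f)=-2\,\E[f(x)^\top f(x^+)]+\E[(f(x)^\top f(x'))^2].
\]
As \citet{haochen} observed, expanding the square gives
$\mathcal L(f)=\|\bar A-FF^\top\|_F^2-\|\bar A\|_F^2$, where
$\bar A=D^{-1/2}AD^{-1/2}$ and $F$ has rows $\sqrt{\Pr[x]}\,f(x)^\top$. By the theorem
of \citet{eckart}, the best approximations of rank at most $k$ to a positive
semidefinite matrix are its eigendecompositions truncated to the $k$ largest
eigenvalues. Hence, for each global minimizer $f$, there is an orthonormal eigenbasis
$\psi_1,\psi_2,\dots$ of $P$, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$,
such that the coordinates of $f$ span
\begin{equation}\label{eq:V}
V=\operatorname{span}\{\psi_i: i\le k,\ \lambda_i>0\}.
\end{equation}

\noindent\textbf{Linear probing.}
A linear probe chooses scores $v_0,\dots,v_r\in V$ and predicts
$\arg\max_c v_c(x)$, breaking ties by a fixed rule. The linear probing error $\Err$
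is the least probability, over all probes, that the prediction differs from
$y(\bar x)$.

\subsection{Modeling of Classes and Difficult Examples}\label{sec:model}

The set $\mathcal X$ consists of $r+1$ classes, and $y(x)$ denotes the class of $x$.
Each class contains $n_d$ difficult and $n_e=n-n_d$ easy samples. We call these the
two \emph{types}. A \emph{cell} is the set of samples of one class and one type. For
$0\le\beta<\gamma<\alpha<1$, the graph of \citet{zhang} is
\[
A_{xx'}=\begin{cases}
1 & x=x',\\
\alpha & x\ne x',\ y(x)=y(x'),\\
\gamma & y(x)\ne y(x'),\ \text{both samples difficult},\\
\beta & \text{otherwise.}
\end{cases}
\]
Put $S=n(\alpha+r\beta)$ and $G=n_dr(\gamma-\beta)$, and note that $G\le rS$. The row
sums are $c_2=1-\alpha+S$ for easy samples and $c_1=c_2+G$ for difficult ones. By
symmetry, each class has probability $1/(r+1)$.

\subsection{Error Bounds from an Explicit Probe}\label{sec:bounds}

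We work under the two assumptions of \citet{zhang}.

\begin{assumption}[Label recovery]\label{ass:rec}
Some $g:\mathcal X\to\{0,\dots,r\}$ satisfies $\Pr[g(x)\ne y(\bar x)]\le\delta$.
\end{assumption}

\begin{assumption}[Realizability]\label{ass:real}
The hypothesis class contains a global minimizer of $\mathcal L$, so that the trained
model $f$ is one.
\end{assumption}

\citet{zhang} use the same symbol $y$ for the label of a natural datum and the class
of an augmented sample, without defining the latter separately. We understand the
class of $x$ to be the label recovered from $x$. This may be $g(x)$, or the most
probable label given $x$, which is at least as accurate as any $g$. In either case
\begin{equation}\label{eq:link}
\Pr[y(x)\ne y(\bar x)]\le\delta.
\end{equation}
Section~\ref{sec:free} dispenses with this convention.

\begin{theorem}[Error Bounds with and without Difficult Examples]\label{thm:main}
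Let $k\ge r+1$. If $n_d\ge1$, then
\[
\Err\le\frac{4\delta}{1-\Lambda}+\delta .
\]
If $n_d=0$ or $k\ge r+2$, then $\Err\le\delta$.
\end{theorem}

\noindent\textbf{Discussions.}
The range of $k$ in \eqref{eq:target} forces $n_d\ge1$, so Theorem~\ref{thm:main}
implies both Theorem 3.4 and Theorem 3.3 of \citet{zhang}. It holds for every global
minimizer, also when eigenvalues are tied, and $n_d$ need not divide $n$. The idea is
that difficult examples only multiply the class eigenfunctions by a common positive
function. An $\arg\max$ is unaffected by such a factor.

The earlier route needs $\lambda_{k+1}\le\Lambda$. Its Kronecker expansion represents
the difficult pairs by the $n_d\times n_d$ identity matrix, whereas the definition of
$A$ and the row sums use the all-ones matrix. The difference matters. For $r=1$,
$k=2$, $n=4$, $n_d=2$ and $(\alpha,\gamma,\beta)=(\frac12,\frac14,0)$, the proof of
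Lemma~\ref{lem:spec} gives eigenvalues $1$, $\nu\ge\frac35$ and $\mu=\frac4{15}$, so
that $\lambda_3>\frac14=\Lambda$.

\section{Theoretical Characterization under Arbitrary Labels}\label{sec:free}

This section is not needed for Theorem~\ref{thm:main}. Here we drop \eqref{eq:link}
and regard the classes merely as names for the blocks of $A$, with no relation to $g$
or to the labels. We keep the class balance assumed by \citet{zhang}, now applied to
the labels.

\begin{theorem}[Error Bound for Arbitrary Labels]\label{thm:free}
Let $y(\bar x)$ be uniform on $\{0,\dots,r\}$, and let Assumptions~\ref{ass:rec}
and~\ref{ass:real} hold. Then for every $n_d$ and every $k\ge r+1$,
\[
\Err\le\frac{4\delta}{1-\Lambda_0}+8\delta .
\]
In particular, \eqref{eq:target} holds whenever $\Lambda\ge\Lambda_0$.
\end{theorem}

\citet{zhang} assert $\Lambda>\Lambda_0$ in the discussion of their theorem. This
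inequality is equivalent to $c_2>n_d(1-\alpha)$, which can fail when the similarities
are very small. In that regime some relation between classes and labels is necessary.

\begin{proposition}\label{prop:counter}
There is an instance that satisfies the hypotheses of Theorem~\ref{thm:free}, with
$n_d=2$ and $k=r+1$, and violates \eqref{eq:target}.
\end{proposition}

\noindent The proofs are in Appendix~\ref{app:free}.

\section{Conclusion}

The error bound for contrastive learning with difficult examples follows from the
positivity of one $2\times2$ matrix, together with a one-class correction at $k=r+1$.
The proof also shows where the model allows difficult examples to do harm. Once
$k\ge r+2$, the features separate the classes exactly, so the only error that remains
is the labeling error.

\appendix

\section{Related Works}

\textbf{Spectral theory of contrastive learning.}
The model and the bound \eqref{eq:target} are due to \citet{zhang}. From
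\citet{haochen} we take the matrix factorization view and two elementary
observations: positive rescaling of a feature vector does not change a linear
prediction, and the recovered labels of a positive pair disagree with probability at
most $2\delta$. The description of the features through the Markov chain $P$ appears
in \citet{johnson}. The proof of Theorem~\ref{thm:free} transfers eigenfunctions from
augmented to natural data, a device used by \citet{saunshi} and \citet{zhai}.

\medskip\noindent\textbf{Block models.}
The closest precedent for our method is \citet{shen}, who read a linear classifier
off the eigenvectors of a graph whose blocks are indexed by class and domain. In our
setting the type takes the place of the domain. The two types are not
interchangeable, which is why Perron's theorem enters. Splitting a function into its
cell averages and a remainder is the standard technique of equitable partitions
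\citep[Chapter 9]{godsil}.

\section{Proofs}

We use Perron's theorem \citep[Chapter 8]{horn} for matrices of order at most two. It
states that a square matrix $M$ with positive entries has a simple eigenvalue $\nu>0$
that exceeds the moduli of all other eigenvalues and has a positive eigenvector.
Moreover, $\nu\le\max_i (Mt)_i/t_i$ for every positive vector $t$.

\subsection{Proofs Related to Section~\ref{sec:bounds}}\label{app:main}

Let $T$ be the space of functions that depend only on the type. We write its elements
as vectors $t=(t_e,t_d)$. Let $Z$ be the $r$-dimensional space of functions that
depend only on the class and whose $r+1$ values sum to zero.

\begin{lemma}\label{lem:spec}
There are a number $\nu>0$ and a positive function $s\in T$ such that:
\begin{enumerate}
\item[(i)] $T$ is invariant under $P$, with eigenvalues $1$ and $\mu\le1-S/c_1$, where
$\mu$ is absent if only one type occurs;
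\item[(ii)] $P(sz)=\nu\,sz$ for every $z\in Z$;
\item[(iii)] the eigenvalues of $P$ on the orthogonal complement of $U:=T\oplus sZ$
are smaller than $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions on $\mathcal X$ form the orthogonal sum of three spaces: $T$, the span
of the products $tz$ with $t\in T$ and $z\in Z$, and the functions that sum to zero
on every cell. We compute $P$ on each. If a type does not occur, its coordinate is
deleted throughout.

On $T$, the matrix $P$ acts as a two-state Markov chain. It moves from easy to
difficult with probability $n_d(\alpha+r\beta)/c_2$, and back with probability
$n_e(\alpha+r\beta)/c_1$. Its eigenvalues are $1$ and $\mu$, where $1-\mu$ is the sum
of these two probabilities. This sum is at least $S/c_1$.

Next let $t\in T$ and $z\in Z$. The values of $z$ on the classes other than $y(x)$
sum to $-z(x)$. Therefore
\[
P(tz)=(Mt)\,z,\qquad
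M=\begin{pmatrix}1/c_2&0\\0&1/c_1\end{pmatrix}
\begin{pmatrix}
1-\alpha+n_e(\alpha-\beta) & n_d(\alpha-\beta)\\
n_e(\alpha-\beta) & 1-\alpha+n_d(\alpha-\gamma)
\end{pmatrix}.
\]
The entries of $M$ are positive. Let $\nu$ be its Perron eigenvalue and $s$ a
positive eigenvector. The other eigenvalue is smaller than $\nu$, and $Ms=\nu s$
shows that $\nu$ is at least each diagonal entry of $M$.

Finally, if $u$ sums to zero on every cell, then $Au=(1-\alpha)u$. On this space the
eigenvalues of $P$ are $(1-\alpha)/c_2$ for easy cells and $(1-\alpha)/c_1$ for
difficult cells. Each is smaller than the corresponding diagonal entry of $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\one_c$ be the indicator of class $c$, and put $u_c=s\one_c$. Since $s>0$, the
scores $u_c$ predict $y(x)$ at every $x$. So do the shifted scores $u_c-s/(r+1)$,
which lie in $sZ$. In particular $u_c\in U$.

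If at most $k$ eigenvalues of $P$ are greater than or equal to $\nu$, then
$sZ\subseteq V$ by \eqref{eq:V}, and $\Err\le\delta$ by \eqref{eq:link}. By
Lemma~\ref{lem:spec}, the only remaining case is that both types occur, $k=r+1$, and
$\mu\ge\nu$. Then $\lambda_2=\mu$, and $V$ is a hyperplane in the $(r+2)$-dimensional
space $U$.

\emph{At most one class is lost.} If all $u_c$ lie in $V$, then again
$\Err\le\delta$. Otherwise choose $u_j\notin V$, and write $u_c=v_c+a_cu_j$ with
$v_c\in V$ and $a_c\in\mathbb R$. Outside class $j$ we have $v_c=u_c$, so the scores
$v_c$ predict $y(x)$ there. Hence
\begin{equation}\label{eq:oneclass}
\Err\le\delta+\frac1{r+1}.
\end{equation}

\emph{The bound covers one class.} If $y(x)\ne y(x^+)$, then one of the two differs
from $y(\bar x)$. Since $\lambda_2=\mu$, we obtain
\[
2\delta\ge\Pr[y(x)\ne y(x^+)]
=\sum_c\langle\one_c,(I-P)\one_c\rangle
\ge(1-\mu)\sum_c\operatorname{Var}(\one_c)
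=(1-\mu)\frac r{r+1}\ge\frac{S}{2c_1}.
\]
As $G\le rS$, it follows that
\[
0<1-\Lambda=\frac{S+G-r(\gamma-\beta)}{c_1}\le\frac{(r+1)S}{c_1}\le4(r+1)\delta .
\]
Thus $1/(r+1)\le4\delta/(1-\Lambda)$, and \eqref{eq:oneclass} gives the theorem.
\end{proof}

\subsection{Proofs Related to Section~\ref{sec:free}}\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\emph{Eigenvalues.} When both types occur, $M$ multiplies the two coordinates of
$t=(n_d,-n_e)$ by $\Lambda_0$ and by
$(1-\alpha-n_d(\gamma-\beta))/c_1\le\Lambda_0$. So for $0\ne z\in Z$ the Rayleigh
quotient of $tz$ is at most $\Lambda_0$, and hence so is the smaller eigenvalue of
$M$. By the proof of Lemma~\ref{lem:spec}, all eigenvalues on $U^\perp$ are then at
most $\Lambda_0=1-S/c_2$. Therefore
\begin{equation}\label{eq:gaps}
1-\lambda_{r+2}\ge S/c_1,\qquad 1-\lambda_i\ge S/c_2\quad(i\ge r+3).
\end{equation}

\emph{Least squares.} Let $Y$ be the one-hot vector of $y(\bar x)$. By
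\eqref{eq:psd}, the functions $\phi_i=\lambda_i^{-1/2}\,\E[\psi_i(x)\mid\bar x]$ with
$\lambda_i>0$ are orthonormal, and $\E[\psi_i(x)\mid\bar x]=0$ when $\lambda_i=0$.
Extend the $\phi_i$ to a finite orthonormal family whose span contains the
coordinates of $Y$, assigning $\lambda_i=0$ to the added functions. Put
$p_i=\|\E[Y\phi_i]\|^2$, and put $p_i=\lambda_i=0$ for indices beyond the family.
Then $\sum_ip_i=1$. The coordinates of $Y$ are orthogonal with squared norm
$1/(r+1)$, so Bessel's inequality gives $p_i\le1/(r+1)$.

Since $\|\E[Y\psi_i(x)]\|^2=\lambda_ip_i$, regressing $Y$ on
$\psi_1(x),\dots,\psi_m(x)$ leaves mean squared error $1-\sum_{i\le m}\lambda_ip_i$.
Regression on the whole basis does at least as well as the one-hot vector of $g(x)$.
Hence
\begin{equation}\label{eq:budget}
\sum_i(1-\lambda_i)p_i\le2\delta .
\end{equation}
Take as scores the regression with $m=r+1$. A wrong prediction has squared error at
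least $1/2$. Applying \eqref{eq:gaps} and $c_2\ge S$ term by term, we get
\[
\frac{\Err}{2}\le\sum_{i\le r+1}(1-\lambda_i)p_i+\sum_{i\ge r+2}p_i
\le\frac{c_2}{S}\sum_i(1-\lambda_i)p_i+\frac{G}{c_1}\,p_{r+2}
\le\frac{2\delta}{1-\Lambda_0}+\frac{G}{c_1}\,p_{r+2}.
\]

\emph{The last term is at most $4\delta$.} If $G\le2S$, this follows at once from
\eqref{eq:gaps} and \eqref{eq:budget}. Suppose that $G>2S$, and take $t=(2,1)$. Each
of $\alpha-\beta$, $\alpha-\gamma$ and $\gamma-\beta$ is at most $S/n$, so
\[
\frac{(Mt)_e}{t_e}\le1-\frac{n_dS}{2nc_2}\le1-\frac{G}{2rc_1},
\qquad
\frac{(Mt)_d}{t_d}\le1-\frac{G-S}{c_1}\le1-\frac{G}{2rc_1}.
\]
Thus $1-\nu\ge G/(2rc_1)$. Also $1-\mu\ge S/c_1\ge G/(rc_1)$ if $\mu$ is present.
Hence $1-\lambda_2\ge G/(2rc_1)$, and \eqref{eq:budget} yields
\[
4\delta\ge2(1-\lambda_2)(1-p_1)\ge\frac{G}{(r+1)c_1}\ge\frac{G}{c_1}\,p_{r+2}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
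Take $n=200$, $n_d=2$, $r=n^2$, $k=r+1$, $\beta=0$, $\gamma=1/(4r)$ and
$\alpha=2\gamma$. Then $S=1/(2n)$, $G=1/2$, $c_1<2$ and $1-\Lambda\ge1/8$.

Let the natural data be the ordered pairs $(a,b)\in\mathcal X^2$, with probability
proportional to $2A_{ab}$ for $a\ne b$ and to $2-D_a$ for $a=b$. An augmentation
returns one of the two entries uniformly at random. A positive pair $(a,b)$ then has
weight $A_{ab}$ for $a\ne b$, and weight $(2-D_a)+(D_a-1)=1$ for $a=b$. So these data
generate the graph $A$.

On each cell of class $c$, let $g$ equal $c$ on one half and $c+1$ modulo $r+1$ on the
other half. Give $(a,b)$ the label $g(a)$. The labels are uniform, because the first
entry $a$ has total weight $D_a$. The classifier $g$ can err only when the
augmentation differs from the first entry. This has probability
\[
\frac{\sum_a(D_a-1)}{\sum_aD_a}\le S+\frac{2G}{n}=\frac{3}{400}=:\delta .
\]
The right side of \eqref{eq:target} is therefore at most $40\delta=0.3$. On the other
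hand, $V\subseteq U$ by Lemma~\ref{lem:spec}, so every probe is constant on each
cell. It thus agrees with $g$ with probability at most $1/2$, and
$\Err\ge1/2-\delta>0.49$.
\end{proof}

\end{document}
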